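\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\cF{\mathcal{F}}
\newcommand\cK{\mathcal{K}}
\newcommand\cO{\mathcal{O}}
\newcommand\cV{\mathcal{V}}
\newcommand\bD{\mathbb{D}}
\newcommand\bE{\mathbb{E}}
\newcommand\bL{\mathbb{L}}
\newcommand\bP{\mathbb{P}}
\newcommand\bQ{\mathbb{Q}}
\newcommand\bR{\mathbb{R}}
\newcommand\ud{\mathrm{d}}
\newcommand\Adm{\mathrm{Adm}}
\newcommand\eps{\varepsilon}
\newcommand\ind{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[A short proof of the DPP for singular control with stopping]{A short proof of the dynamic programming principle for classical and singular control with discretionary stopping}
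\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E20, 49L20, 60G40}
\keywords{dynamic programming, singular control, discretionary stopping, finite fuel}

\begin{document}

\begin{abstract}
We give a short proof of the dynamic programming principle of De Angelis and Milazzo for a diffusion subject to classical control, singular control (with finite or infinite fuel) and discretionary stopping, up to a fixed maturity or the exit time from a Borel set. We assume unique strong solvability of the state equation, lower bounds on the rewards, a finite Borel value function, and a lower semicontinuity of the objective in the initial state which is implied by their continuity assumption. The principle then holds at stopping times with countably many values. For general stopping times we add the same convergence assumption as they do. The proof uses no regular conditional probabilities, no Yamada--Watanabe theorem and no truncation of controls.
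\end{abstract}

\maketitle

\section{Introduction}

This paper gives a short proof of the dynamic programming principle (DPP) for the problem
\[
\sup_{\tau,\alpha,\xi}J(\tau,\alpha,\xi).
\]
A diffusion is steered by a classical control $\alpha$ and by a control $\xi$ of bounded variation. Rewards accrue until a chosen stopping time $\tau$, a maturity $T$ or the exit from a Borel set, whichever comes first. The variation of $\xi$ is either capped (finite fuel) or $p$-integrable (infinite fuel).

The DPP for this problem is due to De Angelis and Milazzo \cite{DM}, who extended results on singular control by Haussmann and Suo \cite{HS} and Ma and Yong \cite{MY}. They assume that the state equation has a unique strong solution, that the rewards obey suitable lower bounds, that the value function is finite and Borel, and that $J$ is continuous in the initial state, uniformly over controls. At stopping times they also assume a convergence property of the value process. We know of no other proof in this generality.

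A proof of the DPP has to condition a control on the past and to concatenate nearly optimal controls. The abstract theorems of Bouchard and Touzi \cite{BT}, Bouchard and Nutz \cite{BN} and El Karoui and Tan \cite{ET} take stability under these operations as a hypothesis, and verifying it is most of the work here. In \cite{DM}, following Fabbri, Gozzi and \'Swi\k{e}ch \cite{FGS} and Claisse, Talay and Tan \cite{CTT}, this is done in two stages. First, controls are moved between probability systems by means of predictable modifications, a reconstruction from dyadic times and Kurtz's form of the Yamada--Watanabe theorem \cite{Ku}. Second, the filtration, the Brownian motion and the It\^o integral are rebuilt under regular conditional probabilities.

We replace both stages by one statement, Proposition \ref{prop:freeze}. We record the stopping time, the two controls and the state in a single left-continuous path, and write that path as a Borel function of the Brownian motion. Into this function we substitute a frozen past, continued by the Brownian motion of an arbitrary second system. Fubini's theorem shows that the result is again the record of an admissible control and of its state. Path regularity is automatic, and no solution map is needed, because the state is part of the record. Freezing an empty past gives independence of the probability system.

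There are two further savings. A covering by half-open boxes in the fuel variable removes the need to truncate controls, and it requires only lower semicontinuity of $J$ for each fixed control. Also, we prove the supermartingale property of the value process first, and obtain every form of the DPP from it by optional sampling.

The individual ideas are not new. Freezing the past goes back at least to Fleming and Souganidis \cite{FS}. For Lipschitz dynamics without singular controls it is used in \cite{CTT}, by Rokhlin \cite{Ro}, and by Dumitrescu, Quenez and Sulem \cite{DQS}. The last paper is the closest to ours in method: its Lemma 3.2 freezes It\^o integrals with the same delayed averages as our Lemma \ref{lem:test}. Covering arguments under semicontinuity come from \cite{BT,BN,Ro}, where half-open intervals are used in the time variable. The supermartingale approach to optimality is classical \cite{EK}. Our contribution is to combine these ideas so that they give the results of \cite{DM} in full, with only Borel coefficients.

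Sections \ref{sec:not} and \ref{sec:prob} contain the notation and the assumptions, and Section \ref{sec:res} the results. Section \ref{sec:ind} treats the freezing of the past, and Section \ref{sec:dpp} proves the DPP. The appendix justifies a step that is taken for granted in \cite{DM} and is immediate for Lipschitz coefficients: switching the control at time $u$ does not change the state before $u$.

\section{Notation and terminology}\label{sec:not}

\begin{itemize}
\item[\bf(a)] We fix $T,p>0$, dimensions $d,d',l$, a Borel set $\cK\subseteq\bR^l$ and a point $a_0\in\cK$.\smallskip
\item[\bf(b)] For a left-continuous $\bR^d$-valued path $\xi$ of bounded variation, $\xi^\pm$ are the terms of its coordinatewise Jordan decomposition. The measures $\ud\xi^\pm$ give mass $\xi^\pm_s-\xi^\pm_r$ to $[r,s)$. The sum of the variations of the coordinates on $[r,s]$ is $V_{[r,s]}(\xi)$.\smallskip
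\item[\bf(c)] $\cV_t$ is the class of \emph{reference probability systems} $\nu=(\Omega,\cF,\bP,\{\cF^t_s\},W)$. Here the probability space is complete, $W$ is a $d'$-dimensional Brownian motion on $[t,T]$ with continuous paths and $W_t=0$, and $\{\cF^t_s\}$ is its filtration augmented by the null sets. This filtration is right-continuous and $\cF^t_t$ is trivial. Stopping times in $\nu$ take values in $[t,T]$.\smallskip
\item[\bf(d)] For $\nu\in\cV_t$ and $u\in[t,T]$, the system $\nu^u\in\cV_u$ has the same probability space, the Brownian motion $W^u=W-W_u$ and its augmented filtration $\{\cF^u_s\}$. Thus $\cF^u_s\subseteq\cF^t_s$, and $\cF^u_T$ is independent of $\cF^t_u$.\smallskip
\item[\bf(e)] $\bD_u$ is the space of c\`agl\`ad (left-continuous with right limits) paths from $[u,T]$ to a Euclidean space, with the $\sigma$-algebra generated by the coordinates. Time reversal identifies it with Skorokhod space, so it is a standard Borel space \cite[Section 12]{Bi}. Evaluation is jointly Borel in time and path.
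\end{itemize}

We use the following textbook facts.
\begin{itemize}
\item[(F1)] An $\cF^t_s$-measurable random element of a standard Borel space is a.s.\ equal to a Borel function of $W_{\cdot\wedge s}$ \cite[Lemmas 1.13 and 1.25]{Ka}.
\item[(F2)] If $H^n,H$ are It\^o integrands and $\int_u^T|H^n_r-H_r|^2\ud r\to0$ a.s., then $\int_u^\cdot H^n\ud W\to\int_u^\cdot H\ud W$ uniformly, in probability \cite[Proposition 3.2.26]{KS}.
\item[(F3)] A stopping time $\theta>t$ in $\nu\in\cV_t$ is a.s.\ the increasing limit of stopping times $\lambda_k<\theta$ (\cite[Corollary V.3.3]{RY} and \cite[Theorem IV.77]{DMe}).
\item[(F4)] In a product of standard Borel spaces, projections of Borel sets are universally measurable \cite[Theorem 21.10]{Ke}.
\end{itemize}
The last fact serves only to make the exit time measurable, which is already needed to pose the problem.

\section{Problem formulation}\label{sec:prob}

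A \emph{treble} $\gamma=(\tau,\alpha,\xi)$ in $\nu\in\cV_t$ consists of a stopping time $\tau$, a progressively measurable $\cK$-valued process $\alpha$, and an adapted left-continuous $\bR^d$-valued process $\xi$ of bounded variation with $\xi_t=0$. The state equation is
\begin{equation}\label{eq:sde}
X_s=x+\int_t^s\mu(r,X_r,\alpha_r)\ud r+\int_t^s\sigma(r,X_r,\alpha_r)\ud W_r+\xi_s,\qquad s\in[t,T],
\end{equation}
with $\mu,\sigma$ Borel. A solution is required to be adapted and c\`agl\`ad, with $\int_t^T(|\mu|+|\sigma|^2)\ud r<\infty$ a.s. We identify controls $\alpha$ that agree $\ud s\times\bP$-a.e., since this affects neither the equation nor the rewards below.

The two fuel regimes are treated together, by means of a state $Y$ that starts from a point $y$ of a space $S$.

\smallskip
\emph{Infinite fuel.} Here $S=\bR^d$, $y=x$ and $Y=X$. A treble is admissible at $y$ if $\bE[V_{[t,T]}(\xi)^p]<\infty$.

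\smallskip
\emph{Finite fuel.} Here $S=\bR^d\times[0,\bar z]$, $y=(x,z)$ and $Y=(X,Z)$, where $Z_s=z+V_{[t,s]}(\xi)$. A treble is admissible at $y$ if $Z_T\le\bar z$ a.s.

\smallskip
We write $\Adm^\nu_{t,y}$ for the set of trebles admissible at $y$. Given a Borel set $\cO\subseteq S$, let
\[
\rho=\inf\{s\ge t:Y_s\notin\cO\}\wedge T .
\]
For $s\le T$ we have $\rho<s$ if and only if $Y_r\notin\cO$ for some $r\in[t,s)$. So by (F4), $\rho$ is a universally measurable function of the path of $Y$, and it is a stopping time. Given Borel functions $f,g_1,g_2$ with real values and $c_\pm$ with values in $\bR^d$, put
\begin{align*}
\ud L_s&=f(s,Y_s,\alpha_s)\ud s-\langle c_+(s,Y_s),\ud\xi^+_s\rangle-\langle c_-(s,Y_s),\ud\xi^-_s\rangle,\\
G&=g_1(\rho,Y_\rho)\ind_{\{\rho\le\tau\}}+g_2(\tau,Y_\tau)\ind_{\{\rho>\tau\}}.
\end{align*}
The total reward and the objective function are
\begin{equation}\label{eq:R}
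R=\int_{[t,\tau\wedge\rho)}\ud L_s+G,\qquad J^\nu_{t,y}(\gamma)=\bE[R].
\end{equation}
It is understood that the integrals and their sum are a.s.\ well defined. The values in the \emph{strong} and \emph{weak formulations} are
\[
w^\nu(t,y)=\sup_{\gamma\in\Adm^\nu_{t,y}}J^\nu_{t,y}(\gamma),\qquad v(t,y)=\sup_{\nu\in\cV_t}w^\nu(t,y).
\]
For $u\in[t,T]$ let $\Lambda_u=\{\tau\wedge\rho\ge u\}$. The reward collected before $u$ and the value process are
\begin{equation}\label{eq:M}
N_u=\int_{[t,u\wedge\tau\wedge\rho)}\ud L_s+G\ind_{\Lambda_u^c},\qquad M_u=N_u+v(u,Y_u)\ind_{\Lambda_u}.
\end{equation}
These are denoted $N_{u\wedge\tau}$ and $M_{u\wedge\tau}$ in \cite{DM}. We write $R^\gamma$ and $M^\gamma$ when the treble needs to be shown.

In the following assumptions, $t$, $y$, $\nu\in\cV_t$ and $\gamma\in\Adm^\nu_{t,y}$ are arbitrary. The first four are in force throughout. The fifth is used only in Theorem \ref{thm:stop}.

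\begin{assumption}[\bf State equation]\label{a:sde}
Equation \eqref{eq:sde} has a solution, unique up to indistinguishability.
\end{assumption}

\begin{assumption}[\bf Lower bounds]\label{a:int}
We have $g_1,g_2\ge-\bar g$ for a constant $\bar g>0$, and $\bE[N_u^-]<\infty$ for all $u\in[t,T]$.
\end{assumption}

\begin{assumption}[\bf Semicontinuity]\label{a:lsc}
We have $\liminf_{y'\to y}J^\nu_{t,y'}(\gamma)\ge J^\nu_{t,y}(\gamma)$. With finite fuel the limit is taken only over $y'=(x',z')$ with $z'\le z$, so that $\gamma$ is admissible at $y'$.
\end{assumption}

\begin{assumption}[\bf Value function]\label{a:v}
The function $v$ is Borel and $v<\infty$.
\end{assumption}

\begin{assumption}[\bf Convergence]\label{a:conv}
If $\theta_n,\theta$ are stopping times and $\theta_n\uparrow\theta$ a.s.\ on $\{\theta>t\}$, then $\bE[M_{\theta_n}]\to\bE[M_\theta]$.
\end{assumption}

\begin{remark}\label{rem:comp}
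Assumptions \ref{a:sde}, \ref{a:int}, \ref{a:v} and \ref{a:conv} are Assumptions 3.4, 3.6, 3.8 and 3.9 of \cite{DM}. Assumption \ref{a:lsc} follows from their Assumption 3.7. With infinite fuel this is clear, since they require continuity in $y$.

With finite fuel they require, for $z'\le z$ and $\gamma\in\Adm^\nu_{t,y'}$, that
\[
|J^\nu_{t,y'}(\gamma)-J^\nu_{t,y}([\gamma]^z)|<\eps\qquad\text{whenever }|y'-y|<\delta.
\]
Here $[\gamma]^z$ is a truncation that depends only on $\gamma$ and $z$. As in their proof, $\delta=\delta(\eps)$ is uniform for $y,y'$ in a bounded set. Take $\gamma\in\Adm^\nu_{t,y}$. The choice $y'=y$ gives $J^\nu_{t,y}([\gamma]^z)=J^\nu_{t,y}(\gamma)$. Hence $J^\nu_{t,y'}(\gamma)\to J^\nu_{t,y}(\gamma)$ as $y'\to y$ with $z'\le z$.
\end{remark}

Four observations follow directly from the definitions.
\begin{itemize}
\item[(O1)] We have $R\ge N_T-\bar g$ and $\bE[R]\le v(t,y)$. So $R$ is integrable, the integrals in \eqref{eq:R} converge absolutely a.s., and each $N_u$ is a.s.\ finite.
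\item[(O2)] The \emph{idle treble} $(t,a_0,0)$ is admissible at every point and earns at least $-\bar g$. So $v\ge-\bar g$.
\item[(O3)] Every treble starting from $(T,y)$ earns $g_1(T,y)$. So $v(T,\cdot)=g_1(T,\cdot)$ and $M_T=R$. Also $M_t=v(t,y)$.
\item[(O4)] For $r\le u$, the objects $\Lambda_r$, $N_r$ and $M_r$ are $\cF^t_r$-measurable. They are determined by $\tau\wedge u$, by $\alpha$ on $[t,u)$ and by $(\xi,Y)$ on $[t,u]$.
\end{itemize}

\section{Main results}\label{sec:res}

Fix $t\in[0,T]$, $y\in S$ and $\nu\in\cV_t$. All three results hold for both finite and infinite fuel.

\begin{theorem}[\bf Deterministic and countably valued times]\label{thm:det}
Under Assumptions \ref{a:sde}--\ref{a:v}, let $\theta$ be a stopping time with countably many values, for instance a constant in $[t,T]$. Then
\begin{equation}\label{eq:dpp}
\begin{split}
v(t,y)=\sup_{\gamma\in\Adm^\nu_{t,y}}\bE\bigg[&\int_{[t,\theta\wedge\tau\wedge\rho)}\ud L_s+g_1(\rho,Y_\rho)\ind_{\{\rho\le\tau,\ \rho<\theta\}}\\
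&+g_2(\tau,Y_\tau)\ind_{\{\tau<\theta\wedge\rho\}}+v(\theta,Y_\theta)\ind_{\{\tau\wedge\rho\ge\theta\}}\bigg].
\end{split}
\end{equation}
\end{theorem}

The random variable in brackets is $M^\gamma_\theta$.

\begin{proposition}\label{prop:super}
Under Assumptions \ref{a:sde}--\ref{a:v}, $M^\gamma$ is an integrable supermartingale for every $\gamma\in\Adm^\nu_{t,y}$. It is a martingale if and only if $J^\nu_{t,y}(\gamma)=v(t,y)$.
\end{proposition}

\begin{theorem}[\bf General stopping times]\label{thm:stop}
Under Assumptions \ref{a:sde}--\ref{a:conv}, equation \eqref{eq:dpp} holds for every stopping time $\theta$.
\end{theorem}

By Remark \ref{rem:comp}, these statements contain Theorems 4.1, 4.2, 4.4, 4.5 and Proposition 4.3 of \cite{DM}. The extra integrability condition imposed there for the martingale property is not needed.

\section{Independence of the reference probability system}\label{sec:ind}

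Fix $u\in[t,T)$. The \emph{tail} of an admissible treble $\gamma$ is $(\tau\vee u,\alpha,\xi-\xi_u)$, restricted to $[u,T]$. Its \emph{record} is the adapted process $\Theta=(\kappa,A,\zeta,Y)$ with paths in $\bD_u$, where
\[
\kappa_s=s\wedge(\tau\vee u),\qquad A_s=\int_u^s\arctan\alpha_r\,\ud r,\qquad \zeta_s=\xi_s-\xi_u
\]
and $\arctan$ acts on each coordinate. For any c\`agl\`ad path $A$, let
\[
a_s(A)=\tan\Big(\lim_{n\to\infty}n\big(A_s-A_{(s-1/n)\vee u}\big)\Big)
\]
if the limit exists and lies in $\arctan(\cK)$, and let $a_s(A)=a_0$ otherwise. This is a $\cK$-valued Borel function of $(s,A)$, and $a(A)$ is progressively measurable whenever $A$ is adapted. By Lebesgue's differentiation theorem, the tail is recovered from the record as $(\kappa_T,a(A),\zeta)$.

We first express the state equation through functions that do not depend on the probability system. Take any $\Theta=(\kappa,A,\zeta,Y)\in\bD_u$, let $X$ be the $\bR^d$-component of $Y$, and set
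\[
b_s=\mu(s,X_s,a_s(A)),\qquad H_s=\sigma(s,X_s,a_s(A)).
\]
Suppose that
\begin{equation}\label{eq:fin}
\int_u^T(|b_s|+|H_s|^2)\ud s<\infty.
\end{equation}
Divide $[u,T]$ into $n$ equal intervals. Let $H^n$ vanish on the first, and on each later interval let it equal the average of $H$ over the preceding one. For a continuous path $w$ define
\[
\Delta_n(\Theta,w)=1\wedge\sup_{s\in[u,T]}\Big|X_s-X_u-\int_u^sb_r\ud r-\int_u^sH^n_r\ud w_r-\zeta_s\Big|.
\]
The integral against $w$ is a finite sum, which involves only the increments of $w$ after $u$. If \eqref{eq:fin} fails, set $\Delta_n=1$. Each $\Delta_n$ is a Borel function.

\begin{lemma}\label{lem:test}
Let $\Theta$ be an adapted process with paths in $\bD_u$, in a system that starts at or before $u$. The following are equivalent:
\begin{itemize}
\item[(i)] a.s., \eqref{eq:fin} holds and $X_s=X_u+\int_u^sb_r\ud r+\int_u^sH_r\ud W_r+\zeta_s$ for all $s\in[u,T]$;
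\item[(ii)] $\lim_n\bE[\Delta_n(\Theta,W)]=0$;
\item[(iii)] $\liminf_n\bE[\Delta_n(\Theta,W)]=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Each condition forces \eqref{eq:fin} to hold a.s., so assume that it does. The linear maps $H\mapsto H^n$ are contractions of $L^2([u,T])$ and converge to the identity on continuous functions. Hence $H^n\to H$ in $L^2([u,T])$ a.s. The processes $H^n$ are adapted, so by (F2)
\[
\bE[\Delta_n(\Theta,W)]\longrightarrow\bE\Big[1\wedge\sup_{s}\Big|X_s-X_u-\int_u^sb_r\ud r-\int_u^sH_r\ud W_r-\zeta_s\Big|\Big].
\]
The limit is zero exactly when (i) holds.
\end{proof}

\begin{proposition}[\bf Freezing the past]\label{prop:freeze}
Let $\gamma\in\Adm^\nu_{t,y}$, $u\in[t,T)$ and $\nu'\in\cV_u$. For $\bP$-a.e.\ $\omega$ there is $\gamma^\omega\in\Adm^{\nu'}_{u,Y_u(\omega)}$ such that
\begin{equation}\label{eq:freeze}
\bE[R\mid\cF^t_u](\omega)=N_u(\omega)+\ind_{\Lambda_u}(\omega)\,J^{\nu'}_{u,Y_u(\omega)}(\gamma^\omega).
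\end{equation}
If $\nu'=\nu^u$ and the tail of $\gamma$ agrees on an event $E\in\cF^t_u$ with a treble $\beta$ in $\nu^u$, then we may take $\gamma^\omega=\beta$ for a.e.\ $\omega\in E$.
\end{proposition}

\begin{proof}
Primes refer to $\nu'$. By (F1), the record of $\gamma$ satisfies $\Theta=\Phi(W)$ a.s., for a Borel map $\Phi$ into $\bD_u$. For each $\omega\in\Omega$ define processes on $\Omega'$ by
\[
B^\omega_s=W_{s\wedge u}(\omega)+W'_{s\vee u},\qquad \Theta^\omega=(\kappa^\omega,A^\omega,\zeta^\omega,Y^\omega)=\Phi(B^\omega),
\]
and let $\gamma^\omega=(\kappa^\omega_T,a(A^\omega),\zeta^\omega)$. The process $W^u$ is independent of $\cF^t_u$ and has the law of $W'$. So Fubini's theorem gives, for every Borel $h\ge0$,
\begin{equation}\label{eq:fub}
\bE[h(\Theta,W)\mid\cF^t_u](\omega)=\bE'[h(\Theta^\omega,B^\omega)]\qquad\text{for a.e. }\omega.
\end{equation}
This extends to universally measurable $h\ge0$, by placing $h$ between two Borel functions that agree a.e.\ for the law of $(\Theta,W)$. In particular, a Borel property that holds a.s.\ for $(\Theta,W)$ holds $\bP'$-a.s.\ for $(\Theta^\omega,B^\omega)$, for a.e.\ $\omega$. We say that the property \emph{transfers}. We use \eqref{eq:fub} only countably many times, so a single null set of $\omega$ is discarded.

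\smallskip
\emph{Step 1} (\emph{admissibility}). For $s=u$ and for each rational $s\in(u,T]$, (F1) gives an identity $\Theta_s=\phi_s(W_{\cdot\wedge s})$. These identities transfer. Hence $\Theta^\omega_u=\Theta_u(\omega)$ and, by left-continuity, $\Theta^\omega$ is adapted in $\nu'$. The following properties transfer too:
\[
\kappa_T\in[u,T],\qquad\kappa_s=s\wedge\kappa_T\ \text{ for all }s,\qquad V_{[u,T]}(\zeta)<\infty,
\]
and, with finite fuel, $Z_s=Z_u+V_{[u,s]}(\zeta)\le\bar z$ for all $s$. They are Borel because left-continuity reduces them to countably many times.

For $s\in[u,T]$ we have $\{\kappa^\omega_T<s\}=\{\kappa^\omega_s<s\}$, so $\kappa^\omega_T$ is a stopping time in $\nu'$. With infinite fuel, $\bE'[V_{[u,T]}(\zeta^\omega)^p]$ has finite $\bP$-mean by \eqref{eq:fub}, so it is finite for a.e.\ $\omega$. In both regimes, therefore, $\gamma^\omega\in\Adm^{\nu'}_{u,Y_u(\omega)}$.

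\smallskip
\emph{Step 2} (\emph{state equation}). By Fatou's lemma, \eqref{eq:fub} and Lemma \ref{lem:test} in $\nu$,
\[
\int_\Omega\liminf_n\bE'[\Delta_n(\Theta^\omega,W')]\,\bP(\ud\omega)\le\lim_n\bE[\Delta_n(\Theta,W)]=0.
\]
Apply Lemma \ref{lem:test} in $\nu'$ and then the uniqueness in Assumption \ref{a:sde}. It follows that, for a.e.\ $\omega$, $Y^\omega$ is the state process of $\gamma^\omega$ started from $(u,Y_u(\omega))$.

\smallskip
\emph{Step 3} (\emph{reward}). For a path $\Theta\in\bD_u$, let $\Gamma(\Theta)$ be the reward \eqref{eq:R} computed with initial time $u$, controls $(\kappa_T,a(A),\zeta)$ and state $Y$. Set $\Gamma=0$ where this is not a well-defined real number. Since $\Gamma$ is a Borel function of the path and its exit time, it is universally measurable. By Step 2,
\[
\bE'[\Gamma(\Theta^\omega)]=J^{\nu'}_{u,Y_u(\omega)}(\gamma^\omega).
\]
On $\Lambda_u$ we have $\tau=\kappa_T$ and $\rho=\inf\{s\ge u:Y_s\notin\cO\}\wedge T$. Also $\ud\zeta^\pm=\ud\xi^\pm$ on $[u,T)$. Hence
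\[
R=N_u+\ind_{\Lambda_u}\Gamma(\Theta).
\]
All terms are integrable on each event $\{|N_u|\le m\}\in\cF^t_u$, and these events exhaust $\Omega$ a.s.\ by (O1). Applying \eqref{eq:fub} to the positive and negative parts of $\Gamma$ gives \eqref{eq:freeze}.

For the last assertion, use (F1) to write $\ind_E=e(W_{\cdot\wedge u})$, and to write the components $(\kappa,A,\zeta)$ built from $\beta$ as $\Psi(W^u)$. Almost surely, $e(W_{\cdot\wedge u})=1$ implies that the first three components of $\Theta$ equal $\Psi(W^u)$. This property transfers, so $(\kappa^\omega,A^\omega,\zeta^\omega)=\Psi(W')$ for a.e.\ $\omega\in E$. Since $W'=W^u$, this says that $\gamma^\omega=\beta$.
\end{proof}

\begin{corollary}\label{cor:ind}
We have $w^\nu(t,y)=v(t,y)$ for every $\nu\in\cV_t$. Moreover, for every $\gamma\in\Adm^\nu_{t,y}$,
\begin{equation}\label{eq:upper}
\bE[R^\gamma\mid\cF^t_u]\le M^\gamma_u\quad\text{a.s.},\qquad u\in[t,T].
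\end{equation}
\end{corollary}

\begin{proof}
The cases $t=T$ and $u=T$ are covered by (O3). For $u=t<T$, \eqref{eq:freeze} reads $J^\nu_{t,y}(\gamma)=J^{\nu'}_{t,y}(\gamma^\omega)$. So $w^\nu\le w^{\nu'}$ for all $\nu,\nu'\in\cV_t$, which proves the first claim. The second is \eqref{eq:freeze} combined with $J^{\nu'}\le v$.
\end{proof}

\section{Dynamic programming principle}\label{sec:dpp}

We begin by showing that countably many trebles suffice for $\eps$-optimality at all initial states.

\begin{lemma}\label{lem:cover}
Let $\nu'\in\cV_u$ and $\eps>0$. There are a countable Borel partition $(S_n)_{n\ge1}$ of $S$ and trebles $\beta^n$ in $\nu'$ such that
\[
\beta^n\in\Adm^{\nu'}_{u,y}\quad\text{and}\quad J^{\nu'}_{u,y}(\beta^n)\ge v(u,y)-\eps\qquad\text{for all }y\in S_n.
\]
\end{lemma}

\begin{proof}
Let $U$ range over the open balls of $\bR^d$ with rational centre and radius. With infinite fuel, a \emph{box} is such a ball. With finite fuel, it is a non-empty set $(U\times(a,b])\cap S$ with $a\in\bQ$ and $b\in\bR$. For $q\in\bQ$, call a box \emph{$q$-good} if a single treble is admissible and has objective greater than $q$ at all its points.

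Given $y$, choose a rational $q\in(v(u,y)-\eps,v(u,y))$. By Corollary \ref{cor:ind}, some treble in $\nu'$ has objective greater than $q$ at $y$. By Assumption \ref{a:lsc}, $y$ then lies in a $q$-good box, with $b=z$ in the finite-fuel case.

For fixed $(U,a,q)$ the good boxes increase with $b$, so countably many of them have the same union as all of them. Keep only those. The Borel sets $Q\cap\{v(u,\cdot)<q+\eps\}$, with $q\in\bQ$ and $Q$ a retained $q$-good box, form a countable cover of $S$. On each of them a single treble is $\eps$-optimal. It remains to enumerate these sets and make them disjoint.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:super}]
By \eqref{eq:upper} and (O1), each $M_u^-$ is integrable. We show that
\begin{equation}\label{eq:sm}
\bE[M_u\mid\cF^t_r]\le M_r,\qquad t\le r<u\le T.
\end{equation}
For $u=T$ this is \eqref{eq:upper}, because $M_T=R$. Let $u<T$ and $\eps>0$. Take $S_n$ and $\beta^n=(\tau^n,\alpha^n,\xi^n)$ from Lemma \ref{lem:cover} with $\nu'=\nu^u$, and let $\beta^0$ be the idle treble in $\nu^u$.

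Fix $k$. Put $E_n=\{Y_u\in S_n\}$ for $1\le n\le k$, and let $E_0$ be the rest of $\Omega$. Define $\hat\gamma$ by switching from $\gamma$ to $\beta^n$ at time $u$ on $E_n$. That is, on $E_n$,
\[
\hat\tau=\tau\ind_{\{\tau<u\}}+\tau^n\ind_{\{\tau\ge u\}},\qquad
\hat\alpha_s=\alpha_s\ind_{\{s<u\}}+\alpha^n_s\ind_{\{s\ge u\}},\qquad
\hat\xi_s=\xi_{s\wedge u}+\xi^n_{s\vee u}.
\]
This is a treble in $\nu$, since $E_n$ and $\{\tau<u\}$ belong to $\cF^t_u$. On $E_n$ we have
\[
V_{[t,T]}(\hat\xi)=V_{[t,u]}(\xi)+V_{[u,T]}(\xi^n).
\]
With infinite fuel, $\hat\gamma$ is admissible because only finitely many $\xi^n$ occur. With finite fuel, it is admissible because $\beta^n$ is admissible at every point of $S_n$ and $\xi^0=0$.

The states of $\hat\gamma$ and $\gamma$ agree on $[t,u]$ (see the appendix), and $\hat\tau\wedge u=\tau\wedge u$. By (O4), the two trebles have the same $\Lambda_u$, $N_u$ and $M_r$. On $E_n\cap\Lambda_u$ the tail of $\hat\gamma$ is $\beta^n$. So Proposition \ref{prop:freeze} gives
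\[
\bE[R^{\hat\gamma}\mid\cF^t_u]\ge N_u+v_k(Y_u)\ind_{\Lambda_u},
\]
where $v_k=v(u,\cdot)-\eps$ on $S_1\cup\dots\cup S_k$ and $v_k=-\bar g$ elsewhere. Condition on $\cF^t_r$ and apply \eqref{eq:upper} to $\hat\gamma$:
\[
\bE\big[N_u+v_k(Y_u)\ind_{\Lambda_u}\bigm|\cF^t_r\big]\le\bE[R^{\hat\gamma}\mid\cF^t_r]\le M^{\hat\gamma}_r=M_r.
\]
Now $N_u^-$ is integrable, $v_k\ge-\bar g-\eps$, and $v_k\to v(u,\cdot)-\eps$ pointwise. Fatou's lemma yields $\bE[M_u\mid\cF^t_r]\le M_r+\eps$, and \eqref{eq:sm} follows.

Taking $r=t$ gives $\bE[M_u]\le v(t,y)<\infty$, so $M$ is integrable. Finally, the supermartingale $M$ is a martingale if and only if $\bE[M_T]=M_t$. By (O3), this means $J^\nu_{t,y}(\gamma)=v(t,y)$.
\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{thm:det} and \ref{thm:stop}]
Since $w^\nu=v$, it suffices to show that every $\gamma\in\Adm^\nu_{t,y}$ satisfies
\begin{equation}\label{eq:sand}
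J^\nu_{t,y}(\gamma)\le\bE[M_\theta]\le v(t,y).
\end{equation}

\emph{Step 1} (\emph{countably many values}). Let $\theta$ take the values $s_1,s_2,\dots$. By \eqref{eq:upper} and Proposition \ref{prop:super}, $D_s=M_s-\bE[R\mid\cF^t_s]$ is a non-negative supermartingale, and
\[
D_t=v(t,y)-J^\nu_{t,y}(\gamma),\qquad\bE[M_\theta]=J^\nu_{t,y}(\gamma)+\bE[D_\theta].
\]
Apply optional sampling to the finitely valued stopping time that equals $\theta$ if $\theta\in\{s_1,\dots,s_m\}$ and $T$ otherwise. This gives $\bE[D_\theta\ind_{\{\theta\in\{s_1,\dots,s_m\}\}}]\le D_t$. By monotone convergence $0\le\bE[D_\theta]\le D_t$, which is \eqref{eq:sand}.

\smallskip
\emph{Step 2} (\emph{general $\theta$, under Assumption \ref{a:conv}}). Since $\cF^t_t$ is trivial, we may assume that $\theta>t$ a.s. We use a standard approximation from below (compare \cite[IV.77]{DMe} and \cite{Si}). Take $\lambda_k\uparrow\theta$ from (F3). Round $\lambda_k$ up to a finite grid of $[t,T]$, so fine that the resulting stopping time $\lambda'_k$ satisfies $\bP(\lambda'_k\ge\theta)\le2^{-k}$.

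By the Borel--Cantelli lemma, a.s.\ $\lambda_k\le\lambda'_k<\theta$ for all large $k$, and so $\lambda'_k\to\theta$. The infimum $\theta_n=\inf_{k\ge n}\lambda'_k$ is therefore a.s.\ attained. Thus the $\theta_n$ are stopping times that a.s.\ take countably many values, and $\theta_n\uparrow\theta$. Step 1 gives \eqref{eq:sand} for each $\theta_n$, and Assumption \ref{a:conv} gives it for $\theta$.
\end{proof}

\begin{remark}
Step 2 needs countably many values, rather than the finite grids used at this point in \cite{DM}. Suppose that $\theta$ is the first time $|W|$ reaches $1$, capped at $T$. Then $\bP(\theta<t+h)>0$ for all $h>0$. So any finitely valued stopping time $\theta'\le\theta$ equals $t$ with positive probability, and hence a.s.
\end{remark}

\appendix
\section{Switching does not change the past}

In the proof of Proposition \ref{prop:super} we used that the states of $\hat\gamma$ and $\gamma$ agree on $[t,u]$. This is immediate when uniqueness for \eqref{eq:sde} is known on subintervals, as it is for Lipschitz coefficients. Assumption \ref{a:sde}, however, speaks only of $[t,T]$. The next lemma shows that this is enough. The idea of deducing measurability from uniqueness is familiar from martingale problems \cite[Exercise 6.7.4]{SV}.

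\begin{lemma}\label{lem:app}
Let $\nu\in\cV_t$ and $u\in[t,T)$. Let $(\tau',\alpha',\xi')$ be a treble in $\nu^u$ that is admissible at some point, and let $\eta$ be an $\cF^t_u$-measurable random vector in $\bR^d$. Then the state equation on $[u,T]$ with controls $(\alpha',\xi')$ has an $\{\cF^t_s\}$-adapted solution starting from $\eta$.
\end{lemma}

\begin{proof}
Let $\bL$ be the space of continuous $\bR^d$-valued processes adapted in $\nu^u$, up to indistinguishability, with the metric $\bE[1\wedge\|C-C'\|_\infty]$. It is complete. It is separable because $\cF^u_T$ is countably generated up to null sets.

Fix a dense sequence $(C^j)$, and let $j_m(C)$ be the least $j$ such that $C^j$ is at distance less than $2^{-m}$ from $C$. Let $\pi(C,\omega)$ be the uniform limit of $C^{j_m(C)}(\omega)$ if it exists, and zero otherwise. Then $\pi$ is $\mathcal B(\bL)\otimes\cF^u_T$-measurable. For each $C$ the distances are summable, so a.s.\ the limit exists and equals $C$.

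Let $\Delta'_n(C,\omega)$ be the value of $\Delta_n$ for the controls $(\alpha',\xi')$, the path $X=\pi(C,\omega)+\xi'(\omega)$ and $w=W^u(\omega)$. It is also jointly measurable, so
\[
\bL_0=\big\{C\in\bL:\bE[\Delta'_n(C,\cdot)]\to0\big\}
\]
is Borel. By Lemma \ref{lem:test}, $C\in\bL_0$ exactly when $C+\xi'$ solves the state equation from the a.s.\ constant point $C_u$. By Assumption \ref{a:sde}, the continuous map $C\mapsto C_u$ is thus a bijection from $\bL_0$ onto $\bR^d$. A Borel bijection between standard Borel spaces has a Borel inverse (Lusin--Souslin, \cite[Corollary 15.2]{Ke}). Denote this inverse by $x\mapsto C(x)$, and set
\[
X'(\omega)=\pi\big(C(\eta(\omega)),\omega\big)+\xi'(\omega).
\]
Since $\eta$ is independent of $\cF^u_T$, Fubini's theorem shows that $X'_u=\eta$ a.s. It also shows that $X'-\xi'$ is a.s.\ the uniform limit of the $\{\cF^t_s\}$-adapted processes $C^{j_m(C(\eta))}$, so $X'$ is adapted. Finally, by dominated convergence,
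\[
\bE\big[\Delta'_n(C(\eta),\cdot)\big]=\int_{\bR^d}\bE\big[\Delta'_n(C(x),\cdot)\big]\,\bP(\eta\in\ud x)\longrightarrow0 .
\]
By Lemma \ref{lem:test}, $X'$ is a solution.
\end{proof}

Return to the treble $\hat\gamma$, omitting the indices for which $E_n$ is empty. Lemma \ref{lem:app} with $\eta=X_u$ gives a solution $X^n$ on $[u,T]$ for each $\beta^n$, $0\le n\le k$. Consider the process that equals $X$ on $[t,u]$ and $\sum_n\ind_{E_n}X^n$ on $[u,T]$. It solves \eqref{eq:sde} for $\hat\gamma$, because the $\cF^t_u$-measurable factors $\ind_{E_n}$ pass through integrals over $[u,s]$. By Assumption \ref{a:sde} it is the state of $\hat\gamma$, which therefore agrees with $X$ on $[t,u]$. The fuel components agree there because $\hat\xi=\xi$ on $[t,u]$.

\end{document}
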